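# A Short Proof of a 0.65 Approximation Ratio for MAX $\frac n2$-DIRECTED-BISECTION and MAX $\frac n2$-DENSE-SUBGRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Han, Huang and Zhang obtained approximation ratios of 0.6458 for MAX $\frac n2$-DIRECTED-BISECTION and 0.6236 for MAX $\frac n2$-DENSE-SUBGRAPH on large graphs. Their constants rest on the numerical minimization of non-convex functions. We show by one short argument that, for nonnegative weights and every even $n$, both problems have a randomized polynomial-time algorithm with expected ratio at least 0.65. The algorithm differs from theirs. It solves one semidefinite program and its dual, followed by a constant, though very large, number of concave quadratic programs. The proof needs neither a semidefinite hierarchy nor a computer.

**Key words:** Directed bisection, Dense subgraph, Randomized approximation algorithm, Semidefinite duality.

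## 1. Introduction

Let $G$ be a graph on $V=\{1,\dots,n\}$, with $n$ even and with nonnegative rational weights. When $G$ is directed, MAX $\frac n2$-DIRECTED-BISECTION (MDB) asks for a set $S$ of $n/2$ vertices that maximizes the weight of the arcs from $S$ to $V\setminus S$. When $G$ is undirected, MAX $\frac n2$-DENSE-SUBGRAPH (DSP) asks for a set $S$ of $n/2$ vertices that maximizes the weight of the edges joining two vertices of $S$. Both problems are NP-hard. We say that a randomized algorithm has ratio $R$ if it always returns a feasible set, and the expected value of that set is at least $R$ times the optimum.

For MDB, Ageev, Hassin and Sviridenko [1] reached the ratio 0.5 by linear programming. For DSP, Ye and Zhang [17] reached 0.586 by semidefinite programming (SDP). Halperin and Zwick [9] raised these ratios to 0.6440 and 0.6221. Xu, Han, Huang and Zhang [16] raised them to 0.6458 and 0.6236 for large $n$, using numerical computations that they describe as non-rigorous. Jäger and Srivastav [10] refined the Halperin–Zwick method further.

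A second approach is due to Raghavendra and Tan [13] and was developed by Austrin, Benabbas and Georgiou [4]. It solves a high level of the Lasserre hierarchy, conditions the solution until its correlations are small, and bounds bivariate normal probabilities over a three-dimensional set of configurations. Wu, Du and Xu [15] used hierarchy rounding to improve the ratios for MDB and DSP.

Our aim is a simple proof, and we claim no record ratio. We obtain 0.65 for both problems and every even $n$, which implies the approximation guarantees of [16, Theorems 3.5 and 4.3]. Those theorems are worded for the particular algorithm of [16]. We reach the guarantees with another algorithm and do not verify the computations made there.

The idea is to bound the eigenvalues of the matrix variable in an SDP for the quadratic part of the objective. Let $q$ be the value of this SDP, let $w^*$ be the optimum of the problem, and put
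$$\kappa=1+\frac{\sqrt3}{2},\qquad \alpha=\frac{\kappa}{1+\kappa}=\frac{5+2\sqrt3}{13}>0.651 .$$
Up to small errors, the primal solution yields a bisection of value $\kappa q$, and the dual solution yields one of value $w^*-q$. Whatever $q$ is, one of these numbers is at least $\alpha w^*$.

Several ingredients come from earlier work.

- Hyperplane rounding is due to Goemans and Williamson [7], and it is combined with independent rounding in [9].
- That small correlations give a nearly balanced cut is the principle of [13]. Our random swapping step is the one in [4]. Covariance matrices with small eigenvalues also arise in Eldan's measure decompositions [6].
- The use of an SDP dual to convexify a binary quadratic program is known; see Billionnet and Elloumi [5].
- Our sampling estimate is Maurey's empirical method [12], used with the exhaustive sampling of Arora, Karger and Karpinski [3].
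- The work closest to our second bisection is that of Anderson, Hopkins, Rajaraman and Steurer [2]. For matrices with few large eigenvalues, they enumerate the directions in which the objective is far from concave and solve a convex program for each guess.

What we add is the primal–dual pairing of the two bisections. It needs no assumption on the spectrum and no hierarchy.

Section 2 recalls the algorithm of [16] and states ours. Section 3 contains the analysis and the result for MDB, and Section 4 applies the same analysis to DSP. Section 5 discusses the scope and cost of the method.

## 2. The Xu–Han–Huang–Zhang Algorithm and a Primal–Dual Algorithm

The algorithm of [16] solves an SDP with triangle inequalities, moves the vectors by a nonlinear map, rotates them outward, and mixes two roundings. The resulting set may be far from balanced. Its value must therefore be traded against its size, with separate parameters for each problem. We shall produce only sets that are already nearly balanced.

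Consider the program
$$w^*:=\max\Big\{f(x):\ x\in\{-1,1\}^n,\ \sum_i x_i=0\Big\},\qquad f(x):=\frac14\sum w_{ijab}\,(1+ax_i)(1+bx_j). \tag{2.1}$$
The sum defining $f$ runs over $i\ne j$ in $V$ and $a,b\in\{-1,1\}$. The weights $w_{ijab}$ are nonnegative rationals with sum 1. We call a feasible $x$ a *bisection* and identify it with $S=\{i:x_i=1\}$.

MDB is the case in which each arc $(i,j)$ gives a term with $(a,b)=(1,-1)$. Loops never count, and the weights can be scaled to sum to 1 unless they all vanish, in which case the problem is trivial.

Write $Q\bullet X=\operatorname{tr}(QX)$, and let $Q$ be the symmetric matrix such that
$$Q\bullet X=\frac14\sum w_{ijab}\,ab\,X_{ij}$$
for all symmetric $X$. Then $Q$ has zero diagonal and $f(x)-x^TQx$ is affine.

For an integer $k$ with $6\le k\le n$, consider the SDP
$$\max\Big\{Q\bullet X:\ \ 0\preceq X\preceq \frac nk I,\ \ X_{ii}\le1\ \text{ for all } i\Big\} \tag{2.2}$$
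and its dual
$$\min\Big\{\operatorname{tr}D+\frac nk\operatorname{tr}M:\ \ D+M\succeq Q,\ \ D,M\succeq0,\ \ D\text{ diagonal}\Big\}. \tag{2.3}$$
Program (2.2) is not a relaxation of (2.1), since the eigenvalue bound excludes every matrix $xx^T$ with $x\in\{-1,1\}^n$. Finally, let
$$m(x):=\frac1n\sum_i x_i,\qquad K:=\{y\in[-1,1]^n:\ m(y)=0\},$$
and let $e_1,\dots,e_n$ be the standard basis vectors.

**Algorithm 2.1**

*Step 0.* **Initialization:** Fix an integer $k\ge6$. If $n<k$, examine all bisections and return the best one.

*Step 1.* **SDP Solving:** Find feasible solutions $X$ of (2.2) and $(D,M)$ of (2.3) with
$$\operatorname{tr}D+\frac nk\operatorname{tr}M\le Q\bullet X+\frac1k. \tag{2.4}$$

*Step 2.* **Hyperplane Rounding:** Let $Y$ be $X$ with its diagonal entries raised to 1. Draw a centered Gaussian vector with covariance $Y$, and let $s\in\{-1,1\}^n$ be its vector of signs.

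*Step 3.* **Sampling and Concave Maximization:** Draw $i_1,\dots,i_k$ independently and uniformly from $V$. For each $\sigma\in\{-1,1\}^k$, put $z_\sigma=\frac nk\sum_{t=1}^k\sigma_te_{i_t}$ and find a maximizer $y_\sigma$ over $K$ of
$$g_\sigma(y):=f(y)-y^TDy-(y-z_\sigma)^TM(y-z_\sigma).$$
Let $\bar y$ be the $y_\sigma$ with the largest value of $f$. Draw $r\in\{-1,1\}^n$ with independent coordinates and mean $\bar y$.

*Step 4.* **Vertex Swapping:** For each $x\in\{r,s\}$, choose $n|m(x)|/2$ vertices uniformly from the larger side of $x$ and reverse their signs, obtaining a bisection $\tilde x$. Return the better of $\tilde r$ and $\tilde s$.

Three standard facts show that the algorithm runs in time $2^k$ times a polynomial in $k$ and the input size.

- A pair of strictly feasible dual SDPs have the same optimal value [14]. Here $X=I/2$ and $D=M=I$ are strictly feasible, because $\|Q\|\le\sum_{i,j}|Q_{ij}|\le1/4$.
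- Given a ball inside its feasible region and a ball containing that region, a rational SDP can be solved to additive error $\delta$, by a feasible rational point, in time polynomial in the size of these data and $\log(1/\delta)$ [8]. Here the balls of radius $1/4$ about the two points above are feasible. The region of (2.2) is bounded, and so is that of (2.3) once its objective is restricted to be at most $4n^2$. Thus (2.4) can be achieved.
- A rational concave quadratic function can be maximized exactly over a rational polytope in polynomial time [11]. Each $g_\sigma$ is concave, since its quadratic part has matrix $Q-D-M\preceq0$.

As in [7, 16], we allow the algorithm to sample Gaussian vectors.

## 3. Approximation of MDB

The following lemmas hold for every instance of (2.1) with $n\ge k$. We begin with the cost of Step 4.

**Lemma 3.1.** *If $x\in\{-1,1\}^n$ is random and $E[m(x)^2]\le2/k$, then*
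$$E[f(\tilde x)]\ge E[f(x)]-\frac3{\sqrt k}.$$

*Proof.* Fix $x$. Its larger side has at least $n/2$ vertices, so each vertex changes sign with probability at most $|m(x)|$. A term of $f$ takes only the values $0$ and $w_{ijab}$, and it changes with probability at most $2|m(x)|$. The weights sum to 1, so the expected loss is at most $2|m(x)|$. Now average over $x$ and use $2E|m(x)|\le2\sqrt{2/k}\le3/\sqrt k$. □

The constant $\kappa$ comes from an inequality in one variable.

**Lemma 3.2.** *For $-1\le t\le1$ we have $1+\frac2\pi\arcsin t\ge\kappa t$.*

*Proof.* The left side is nonnegative, which settles $t\le0$. Otherwise write $t=\cos(\pi u/2)$ with $0\le u\le1$, so that the left side is $2-u$. Concavity of the sine gives $\sin(\pi u/4)\ge u/\sqrt2$, and hence $t=1-2\sin^2(\pi u/4)\le1-u^2$. Since $2-\kappa=1/(4\kappa)$,
$$2-u-\kappa t\ \ge\ 2-u-\kappa(1-u^2)=\kappa\Big(u-\frac1{2\kappa}\Big)^2\ge0. \qquad\square$$

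Next we analyze the vector obtained from the primal solution.

**Lemma 3.3.** *The vector $s$ of Step 2 satisfies*
$$E[f(s)]\ge\kappa\,Q\bullet X,\qquad E[m(s)^2]\le\frac2k.$$

*Proof.* We have $E[s_i]=0$, and the hyperplane formula [7] gives $E[s_is_j]=\frac2\pi\arcsin Y_{ij}$. The matrices $X$ and $Y$ agree off the diagonal, so by Lemma 3.2,
$$E[f(s)]=\frac14\sum w_{ijab}\Big(1+\frac2\pi\arcsin(ab\,X_{ij})\Big)\ge\kappa\,Q\bullet X.$$

For the second claim, note that $0\preceq Y\preceq X+I\preceq\lambda I$ with $\lambda=2n/k$. Therefore
$$\sum_{i,j}Y_{ij}\le\lambda n,\qquad \sum_{i,j}Y_{ij}^2=\operatorname{tr}Y^2\le\lambda\operatorname{tr}Y=\lambda n.$$
The Taylor coefficients of $\frac2\pi\arcsin t$ are nonnegative and sum to 1, so $\frac2\pi\arcsin t\le\frac2\pi t+(1-\frac2\pi)t^2$ on $[-1,1]$. Summing this over the entries of $Y$ gives $n^2E[m(s)^2]\le\lambda n$, as required. □

The vector obtained from the dual solution loses at most the dual objective value.

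**Lemma 3.4.** *The vector $r$ of Step 3 satisfies*
$$E[f(r)]\ge w^*-\operatorname{tr}D-\frac nk\operatorname{tr}M,\qquad E[m(r)^2]\le\frac1k.$$

*Proof.* Given $\bar y$, the coordinates of $r$ are independent. Since $f$ is multilinear, $E[f(r)]=E[f(\bar y)]$. Since $m(\bar y)=0$, also $E[m(r)^2]\le1/n\le1/k$.

Fix an optimal bisection $x^*$, and consider the guess $\sigma=(x^*_{i_1},\dots,x^*_{i_k})$. We have $f\ge g_\sigma$ because $D,M\succeq0$, and we have $x^*\in K$. Hence
$$f(\bar y)\ge f(y_\sigma)\ge g_\sigma(y_\sigma)\ge g_\sigma(x^*)=w^*-\operatorname{tr}D-(x^*-z_\sigma)^TM(x^*-z_\sigma). \tag{3.1}$$
For this guess, $z_\sigma$ is the average of $k$ independent copies of $v=nx_i^*e_i$, with $i$ uniform in $V$. Here $E[v]=x^*$ and $E[v^TMv]=n\operatorname{tr}M$. By independence,
$$E\big[(x^*-z_\sigma)^TM(x^*-z_\sigma)\big]=\frac{n\operatorname{tr}M-(x^*)^TMx^*}{k}\le\frac nk\operatorname{tr}M.$$
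Taking expectations in (3.1) completes the proof. □

It remains to combine the two bounds.

**Proposition 3.5.** *For every integer $k\ge6$ and every instance of (2.1) with $n$ even, Algorithm 2.1 has ratio at least $\alpha-20/\sqrt k$.*

*Proof.* If $n<k$, the output is optimal. Suppose that $n\ge k$, and put $q=Q\bullet X$. Lemmas 3.1, 3.3 and 3.4, together with (2.4), give
$$E[f(\tilde s)]\ge\kappa q-\frac3{\sqrt k},\qquad E[f(\tilde r)]\ge w^*-q-\frac4{\sqrt k}.$$
Since $(1-\alpha)\kappa=\alpha$, the expected value of the output is at least
$$\alpha E[f(\tilde r)]+(1-\alpha)E[f(\tilde s)]\ \ge\ \alpha w^*-\frac4{\sqrt k}.$$
Finally, a uniformly random bisection has $E[x_i]=0$ and $E[x_ix_j]=-1/(n-1)$ for $i\ne j$. Thus $w^*\ge\frac14\big(1-\frac1{n-1}\big)\ge\frac15$, and so $4/\sqrt k\le20w^*/\sqrt k$. □

Taking $k=4\cdot10^8$ makes $20/\sqrt k=0.001$. As MDB is a case of (2.1), we have proved the following.

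**Theorem 3.6.** *With $k=4\cdot10^8$, Algorithm 2.1 is a randomized polynomial-time algorithm of ratio at least $0.65$ for MDB, for nonnegative weights and every even $n$.*

## 4. Approximation of DSP

An edge $\{i,j\}$ lies inside $S=\{i:x_i=1\}$ exactly when $\frac14(1+x_i)(1+x_j)=1$, and this product is 0 otherwise. After scaling the weights, DSP is therefore the case of (2.1) in which each edge gives one term with $(a,b)=(1,1)$. Proposition 3.5 applies without change.

**Theorem 4.1.** *With $k=4\cdot10^8$, Algorithm 2.1 is a randomized polynomial-time algorithm of ratio at least $0.65$ for DSP, for nonnegative weights and every even $n$.*

## 5. Discussions

The ratios of [16] also hold with high probability. The output never exceeds $w^*$ and has mean at least $0.65w^*$, so it is at least $0.6458w^*$ with probability at least $0.0042/0.3542>0.01$. The best of $N$ independent runs misses this bound with probability at most $0.99^N$.

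The price of the short proof is the constant $2^k$ in the running time. The exponent of $n$ does not depend on $k$, but with our choice of $k$ the algorithm is of theoretical interest only, whereas that of [16] can be run in practice. We do not know whether the enumeration in Step 3 can be avoided without lengthening the analysis.

Every nonnegative function $\varphi$ of two signs satisfies
$$\varphi(x_i,x_j)=\frac14\sum_{a,b}\varphi(a,b)(1+ax_i)(1+bx_j).$$
Proposition 3.5 therefore covers every bisection problem whose objective is a sum of such functions with rational values. This includes the vertex cover and directed uncut problems mentioned in [16], for which better ratios are known [9].

## References

1. Ageev, A., Hassin, R. and Sviridenko, M. (2001), A 0.5-approximation algorithm for MAX DICUT with given sizes of parts, *SIAM J. Discrete Math.* 14, 246–255.
2. Anderson, P., Hopkins, S. B., Rajaraman, A. and Steurer, D. (2025), Faster MAX-CUT on bounded threshold rank graphs, arXiv:2511.11499.
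3. Arora, S., Karger, D. and Karpinski, M. (1999), Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Comput. Syst. Sci.* 58, 193–210.
4. Austrin, P., Benabbas, S. and Georgiou, K. (2016), Better balance by being biased: a 0.8776-approximation for Max Bisection, *ACM Trans. Algorithms* 13; arXiv:1205.0458.
5. Billionnet, A. and Elloumi, S. (2007), Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem, *Math. Program.* 109, 55–68.
6. Eldan, R. (2020), Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* 176, 737–755.
7. Goemans, M. X. and Williamson, D. P. (1995), Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* 42, 1115–1145.
8. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer.
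9. Halperin, E. and Zwick, U. (2002), A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems, *Random Structures and Algorithms* 20, 382–402.
10. Jäger, G. and Srivastav, A. (2005), Improved approximation algorithms for maximum graph partitioning problems, *J. Comb. Optim.* 10, 133–167.
11. Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1979), Polynomial solvability of convex quadratic programming, *Soviet Math. Dokl.* 20, 1108–1111.
12. Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey. In: *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique.
13. Raghavendra, P. and Tan, N. (2012), Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *Proceedings of SODA 2012*; arXiv:1110.1064.
14. Vandenberghe, L. and Boyd, S. (1996), Semidefinite programming, *SIAM Review* 38, 49–95.
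15. Wu, C., Du, D. and Xu, D. (2015), An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems, *J. Comb. Optim.* 29, 53–66.
16. Xu, D., Han, J., Huang, Z. and Zhang, L. (2003), Improved approximation algorithms for MAX $\frac n2$-DIRECTED-BISECTION and MAX $\frac n2$-DENSE-SUBGRAPH, *Journal of Global Optimization* 27, 399–410.
17. Ye, Y. and Zhang, J. (2003), Approximation of dense-$\frac n2$-subgraph and the complement of min-bisection, *Journal of Global Optimization* 25, 55–73.
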